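# Comparison Depths of Optimal $2^K$ Paired Comparison Designs for Interactions of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-level attributes and third-order interactions, the $D$-optimal paired comparison design is known to use at most four comparison depths. We study how far this bound extends. If each profile omits at least two of the $K$ attributes and the profile strength exceeds an absolute constant, four depths suffice for interactions of every order. If only one attribute is omitted, no constant bound holds, because the optimal design for the highest order needs every odd depth. For full profiles and large $K$, the bound breaks down at $K/2+(1+o(1))\sqrt{K\log K}$ interacting attributes.

## 1 Introduction

In a paired comparison experiment a respondent weighs two alternatives that are described by the levels of $K$ attributes (see Großmann and Schwabe, 2015). To keep the task manageable, often only $S$ of the attributes are displayed. The number $S$ is the profile strength, and the profiles are called partial if $S<K$. The number of displayed attributes in which the alternatives differ is the comparison depth. By invariance, finding an optimal design amounts to choosing depths and weights for them.

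Suppose that up to $t$ two-level attributes may interact. The case $t=2$ was treated by van Berkum (1987), Graßhoff et al. (2003) and Schwabe et al. (2003). For $t=3$ and full profiles, Nyarko and Schwabe (2019) showed that at most three depths occur. For $t=4$, Nyarko (2019a, Theorem 3) showed that the depths lie in two pairs of adjacent values. Nyarko (2019b) allows more levels, and Nyarko and Doku-Amponsah (2022) also consider exact designs. These bounds come from the degree of the variance function, which for general $t$ allows $t$ depths. All $t$ are needed when $t=S=K$ (Graßhoff et al., 2003, Theorem 4).

Our main result is that for partial profiles the degree is the wrong measure. If $S\le K-2$ and $S$ exceeds an absolute constant, two adjacent pairs of depths suffice for *every* $t\le S$. The condition $S\le K-2$ is sharp: for $t=S=K-1$ we construct the optimal design, and it needs $\lceil S/2\rceil$ depths. For full profiles and $K\to\infty$ we describe the optimal depths when $t-K/2$ is a positive multiple of $\sqrt{K\log K}$. We also give a lower bound on their number for all $t>K/2$.

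The proofs locate the minima of positive combinations of Krawtchouk polynomials whose coefficients depend on the unknown design. Minima of a single Krawtchouk polynomial were studied by Brouwer et al. (2018) and Ning et al. (2026). We use a discrete form of Sonin's classical method (Szegő, 1975); see Krasikov (2001) for related quadratic forms.

Section 2 describes the setting and Section 3 the model. Section 4 states the results, and Section 5 discusses them. The proofs are in the Appendix.

## 2 General Setting

The comparison of alternatives $\mathbf i$ and $\mathbf j$ gives an observation with mean $(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta$, where $\boldsymbol\beta\in\mathbb R^p$. Observations are uncorrelated and have equal variance. An approximate design $\xi$ is a probability measure on the admissible pairs, with information matrix
$$\mathbf M(\xi)=\sum\xi(\mathbf i,\mathbf j)\,(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top .$$
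Up to a constant factor, this is also the information matrix of the Bradley–Terry model at $\boldsymbol\beta=\mathbf 0$.

A design is $D$-optimal if it maximizes $\det\mathbf M(\xi)$. By Kiefer and Wolfowitz (1960), this holds exactly when the variance function $(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))$ is at most $p$ on all admissible pairs. It then equals $p$ on the support of $\xi$.

## 3 Higher-Order Interactions Model

Let $1\le t\le S\le K$. A pair is admissible if both alternatives have levels $\pm1$ on the same $S$ attributes and level $0$ on the others. The regression functions are
$$f_B(\mathbf i)=\prod_{l\in B}i_l,\qquad B\subseteq\{1,\dots,K\},\quad 1\le|B|\le t .$$
With $p_r=\binom Kr$ there are $p=p_1+\dots+p_t$ parameters. The third-order interactions model is the case $t=4$.

## 4 Optimal Designs

Let $\bar\xi_d$ be the uniform design on the pairs of depth $d$. Pairs of depth $0$ carry no information. The remaining designs that are invariant under permutations of attributes and levels are the mixtures $\sum_{d=1}^Sw_d\bar\xi_d$.

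Define the normalized Krawtchouk polynomials $\phi_r$ by
$$\sum_{r=0}^S\binom Sr\phi_r(d)x^r=(1-x)^d(1+x)^{S-d},\tag{1}$$
and put $u_r=\sum_dw_d\phi_r(d)$.

**Lemma 1.** *An invariant design has a diagonal information matrix, with entry $2\binom Sr(1-u_r)/p_r$ for each set of $r$ attributes. If the matrix is nonsingular, the variance function at depth $d$ is*
$$V(d)=G(0)-G(d),\qquad G(d)=\sum_{r=1}^t\frac{p_r\,\phi_r(d)}{1-u_r}.$$

**Lemma 2.**

*(a) A nonsingular invariant design is $D$-optimal if and only if it uses only depths that minimize $G$. In that case $\min G=G(0)-p<0$.*

*(b) All $D$-optimal designs, invariant or not, give the same total weight $w_d$ to each depth $d$. At most $t$ of these weights are positive.*

*(c) If $S=K$ and $t$ is even, these weights satisfy $d\,w_d=(K+1-d)\,w_{K+1-d}$.*

Part (c) is the relation that Nyarko (2019a) observed numerically for $t=4$. By (b), the set $\mathcal D$ of depths in use depends only on $K$, $S$ and $t$. Our main result bounds it independently of the order.

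**Theorem 1.** *There are absolute constants $S_0$ and $C_0$ with the following property. Let $S\ge S_0$, and suppose that either*

*(i) $S\le K-2$, with $t\le S$ arbitrary, or*

*(ii) $t\le S/2+\frac14\sqrt{S\log S}$.*

*Then $\mathcal D\subseteq\{d,d+1,d_1,d_1+1\}$ for some $d$ and $d_1$. If in addition $t\ge S/2+C_0\sqrt S$, then $\mathcal D\subseteq\{1,2,S-1,S\}$.*

Since $|\mathcal D|\le S$, the number of depths is bounded by an absolute constant over all $t\le S\le K-2$. The next result shows that $K-2$ cannot be replaced by $K-1$. Part (a) is Theorem 4 of Graßhoff et al. (2003) and is included for comparison.

**Theorem 2.** *Let $t=S\ge3$. The following designs are $D$-optimal.*

*(a) For $K=S$, the uniform design on all pairs of positive depth.*

*(b) For $K=S+1$, the design $\frac S{S+2}\bar\xi_1+\frac2{S+2}\xi_{\rm odd}$, where $\xi_{\rm odd}$ is uniform on all pairs of odd depth.*

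*(c) For $K\ge S+2$, the design $\bar\xi_1$.*

Thus every optimal design uses exactly $S$ depths, $\lceil S/2\rceil$ depths or one depth, according to whether none, one or at least two attributes are omitted.

For full profiles we can follow how further depths enter. Put
$$\mathcal D_j=\{2,4,\dots,2j\}\cup\{K-y:\ 0\le y\le2j-1,\ y+t\text{ odd}\}.$$

**Theorem 3.** *Let $S=K\to\infty$ and $t>K/2$, with $(2t-K)^2/(2K\log K)\to\alpha\in(0,\infty)$. Then eventually*
$$\mathcal D_{\lceil\alpha\rceil}\subseteq\mathcal D\subseteq\mathcal D_{\lfloor\alpha\rfloor+1}.$$
*In particular, exactly $2\lceil\alpha\rceil$ depths are used if $\alpha$ is not an integer.*

Table 1: Optimal depths for full profiles and large $K$.

| | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ |
|---|---|---|---|
| $t$ even | $2,\ K-1$ | $2,4,\ K-3,K-1$ | $2,4,6,\ K-5,K-3,K-1$ |
| $t$ odd | $2,\ K$ | $2,4,\ K-2,K$ | $2,4,6,\ K-4,K-2,K$ |

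The following lower bound holds for every $K$.

**Theorem 4.** *Let $S=K$ and $t=(1+\delta)K/2$ with $0<\delta\le1$. Then $\mathcal D$ contains every even depth $d$ with*
$$2\le d\le\frac{K\delta^2}{64\log(2/\delta)} .$$

**Corollary 1.** *Let $\epsilon>0$ and let $S=K$ be sufficiently large. Then $|\mathcal D|\le4$ for all $t\le K/2+(1-\epsilon)\sqrt{K\log K}$, and $|\mathcal D|\ge6$ for all $t\ge K/2+(1+\epsilon)\sqrt{K\log K}$.*

## 5 Discussion

For large profile strength, the four-depth structure known for third-order interactions persists at every order once two attributes are omitted. It fails at the highest order if one attribute is omitted, and slightly above $t=K/2$ if none is. The number two arises in (15) below. There each omitted attribute lowers the normalized value of $G(1)$ by $1/S$, whereas the weights of the design can raise it by at most about $1/S$.

We have not computed $S_0$ or $C_0$. We have not decided whether four can be lowered to three for $S\le K-2$, nor located the order at which the bound first fails for $S=K-1$.

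## Appendix

Write $\eta_r=1-2r/S$, $\|d\|=\min(d,S-d)$ and $k=K-S$. We use the following standard consequences of (1); see Levenshtein (1995) for background. The polynomial $\phi_r$ has degree $r$, and at integers in $[0,S]$ we have $|\phi_r(d)|\le1$ and
$$\phi_r(d)=\phi_d(r)=(-1)^r\phi_r(S-d),\qquad\sum_r\binom Sr\phi_r(d)\phi_r(e)=2^S\binom Sd^{-1}1_{d=e},\tag{2}$$
$$(1+\eta_d)\phi_r(d+1)+(1-\eta_d)\phi_r(d-1)=2\eta_r\phi_r(d),\tag{3}$$
$$(S-d)\big(\phi_r(d)-\phi_r(d+1)\big)=r\big(\phi_r(d)+\phi_{r-1}(d)\big).\tag{4}$$

Newton's inequalities give $\phi_r(d)^2\ge\phi_{r-1}(d)\phi_{r+1}(d)$, and likewise in $d$. For fixed $j$, $S^{j/2}\phi_j(r)$ is a polynomial in $\zeta=\sqrt S\eta_r$ whose coefficients tend to those of the Hermite polynomial $H_j$. Here $H_j'=jH_{j-1}$ and $H_{j+1}=\zeta H_j-jH_{j-1}$.

**Proof of Lemma 1.** Switching the levels of an attribute that lies in exactly one of $B$ and $B'$ reverses the sign of the entry $(B,B')$. Hence off-diagonal entries vanish. By (1), a pair of depth $d$ satisfies
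$$\sum_{|B|=r}(f_B(\mathbf i)-f_B(\mathbf j))^2=2\binom Sr(1-\phi_r(d)).$$
Both formulas follow. ∎

**Proof of Lemma 2.** (a) The characterization is the equivalence theorem, because $\sum w_dV(d)=p$. It holds equally for designs restricted to a given set of depths. By (2), $\sum_{d=0}^S\binom SdG(d)=0$. Since $G(0)>0$, we get $\min G<0$.

(b) Symmetrization preserves optimality and the weight of each depth. The criterion $\sum p_r\log(1-u_r)$ is strictly concave, so $u_1,\dots,u_t$ and $V$ are unique. The polynomial $V-p$ has at most $t$ zeros, and weights on these zeros are determined by $u_0,\dots,u_t$.

(c) Put $\tilde w_d=\frac{K+1-d}{K+1}(w_d+w_{K+1-d})$. Then
$$\tilde u_r=\sum_dw_d\,\frac{(K+1-d)\phi_r(d)+(-1)^rd\,\phi_r(d-1)}{K+1}.$$
Multiply (1) by $1\pm x$ and use (2). This shows that, for both $r=2j-1$ and $r=2j$, the fraction is the normalized Krawtchouk polynomial of degree $2j$ and length $K+1$. It also shows that this polynomial is the mean of $\phi_{2j-1}$ and $\phi_{2j}$ with weights $p_{2j-1}$ and $p_{2j}$. By concavity $\tilde w$ is optimal, so $\tilde w=w$. ∎

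**Lemma 3.** *Let $0<r<S$ and $\eta=\eta_r$.*

*(a) If $\|d\|\ge x$, then $\phi_r(d)^2\le T(x):=\phi_r(x)^2+(\phi_r(x+1)-\eta\phi_r(x))^2/(1-\eta^2)$.*

*(b) For large $S$ and $\|d\|\ge2$, $\phi_r(d)^2\le\eta^4+5(1-\eta^2)/S^2$. Hence $|\phi_r(d)|\le1-1/S$ for $0<d<S$.*

*(c) For fixed $j$ and $\|d\|\ge j$, $|\phi_r(d)|\le C_j(|\eta|+S^{-1/2})^j$.*

*(d) If $\eta>0$ and $x\le S\eta^2/4$, then $\phi_r(x)\ge\eta^{2x}$, and $|\phi_r(d)|\le2\eta^x$ for $\|d\|\ge x$.*

*Proof.* By (3),
$$(1-\eta^2)\big(T(x)-T(x-1)\big)=-\eta_x\big(\phi_r(x+1)-\phi_r(x-1)\big)^2,$$
which gives (a). For (b), take $x=2$ and use
$$\phi_r(2)=\eta^2-\frac{1-\eta^2}{S-1},\qquad\phi_r(3)-\eta\phi_r(2)=-\frac{2S\eta(1-\eta^2)}{(S-1)(S-2)}.$$

In (c) we may assume $|\eta|\le1/2$. Induction in (3) bounds $\phi_r(j)$ and $\phi_r(j+1)$, and (a) applies.

For (d), put $c=\eta/(2-\eta)\ge\eta^2$. The condition on $x$ says $x(1-c^2)\le Sc(\eta-c)$. Induction in (3) therefore gives $c\le\phi_r(x+1)/\phi_r(x)\le\eta$ throughout this range. Finally $(\eta-c)^2\le1-\eta^2$, so $T(x)\le2\phi_r(x)^2$. ∎

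### Preparations for Theorem 1

It suffices to prove the conclusion eventually along a subsequence of any sequence of admissible triples with $S\to\infty$. We pass to subsequences freely. In particular, the parity of $t$ is fixed, $t/S$ converges, and
$$z=\sqrt S\,\eta_t\to z_0\in[-\infty,\infty].$$
A quantity is *negligible* if it is $O(S^{-c})$ for every $c$.

For $t=1$ we have $\mathcal D=\{S\}$. For $t=S$ we apply Theorem 2(c), whose proof is independent. So let $2\le t<S$.

Put $\kappa=w_S$. Nonsingularity forces $\kappa<1$, so some depth below $S$ is used. Let $\mathrm E$ denote the average over $0\le r\le t$ with weights $p_r$. The function $g=(1-\kappa^2)G/(p+1)$ can be written as
$$g(d)=\sum_ra_r\phi_r(d)=\mathrm E\big[(1+(-1)^r\kappa)(1+\varepsilon_r)\phi_r(d)\big],\tag{5}$$
where $\varepsilon_0=-1$ and $1+\varepsilon_r=(1-(-1)^r\kappa)/(1-u_r)$ for $r\ge1$. Let $v_r$ be the maximum of $|\phi_r(d)|$ over the used depths $d<S$. By Lemma 3(b), for $r\ge1$,
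$$|\varepsilon_r|\le v_r/(1-v_r)\le Sv_r,\qquad\tfrac12\le1+\varepsilon_r\le S.\tag{6}$$

Put $L(d)=\mathrm E\phi_r(d)$, $\tilde L(y)=(-1)^tL(S-y)$ and $\omega=(K-t)p_t/(K(p+1))$. Summing (4) and telescoping gives
$$(S-d)L(d+1)+(k+d)L(d)=K\omega\,\phi_t(d),\tag{7}$$
$$(K-y)\tilde L(y)+y\tilde L(y-1)=K\omega\,\phi_t(y).\tag{8}$$
In particular $\tilde L(0)=\omega$. With $D_r=\phi_r(y)-\phi_t(y)$, (5) also gives
$$g(S-y)-\phi_t(y)g(S)=\mathrm E\big[((-1)^r+\kappa)(1+\varepsilon_r)D_r\big].\tag{9}$$

The next lemma describes the polynomials near the first zero of $\phi_t$. Put
$$\gamma=\eta_t,\qquad\sigma=\sqrt{1-\gamma^2},\qquad q=\frac\gamma{1+\sigma},\qquad\bar q=\frac\sigma{1+\gamma}.$$
For $\gamma>0$ we have $1-\sigma\le q\le e^{-\sigma}$ and $\bar q\le e^{-\gamma}$. Also $p_{r-1}/p_r\le t/(S-t)=\bar q^2$ for $r\le t$.

**Lemma 4.** *Let $t\to\infty$ and $z\to\infty$. There are an integer $x_0\sim S(1-\sigma)/2$ and a number $\theta\in[\frac15,\frac12]$ such that the following hold with $\Phi=\phi_t(x_0)$.*

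*(a) For each fixed $C$, uniformly in $0\le i\le C/\gamma$ and $0\le j\le C/\sigma$,*
$$\phi_{t-i}(x_0+j)=\Phi\,\bar q^{-i}q^j\big(1+\theta(\gamma i-\sigma j)+o(1)\big).$$

*(b) For $1\le r\le t$ and $x\le x_0$ we have $\phi_r(x)>0$ and*
$$q(1-\sigma/2)\le\frac{\phi_r(x+1)}{\phi_r(x)}\le\eta_r,\qquad\frac{\phi_{r-1}(x)}{\phi_r(x)}\le\bar q^{-5/3}.$$
*For $\|d\|\ge x_0$ we have $|\phi_r(d)|\le2(1+t-r)\phi_r(x_0)$.*

*(c) The optimal design uses no depth with $\|d\|\le x_0$, except possibly $S$ when $t$ is odd. For $n\in\{t-1,t\}$ and $y\le x_0$, the sum $\sum_{r\le n}p_r|\varepsilon_r|\phi_r(y)$ is a negligible multiple of $p_n\phi_n(y)$, uniformly in $y$.*

*Proof.* The assumptions give $S\gamma^2\sigma^2\to\infty$. The ratios $\rho_r(x)=\phi_r(x+1)/\phi_r(x)$ satisfy $\rho_r(0)=\eta_r$ and
$$(1+\eta_x)\rho_r(x)+(1-\eta_x)/\rho_r(x-1)=2\eta_r.\tag{10}$$
By Newton's inequalities they are nonincreasing in $x$ while positive.

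Let $x_0\le S/2$ be maximal such that $\rho_t(x)\ge q(1-\sigma/2)$ for all $x\le x_0$. Induction in (10) gives $\rho_t(x)\ge q$ while $\eta_x\ge\sigma$. For the remaining $x\le x_0$, the inequality of arithmetic and geometric means in (10) gives
$$\frac{\rho_t(x-1)}{\rho_t(x)}\ge\frac{1-\eta_x^2}{\gamma^2}\ge1+\frac{\sigma(\sigma-\eta_x)}{\gamma^2}.$$
The product of these ratios is at most $(1+\sigma)/(1-\sigma/2)\le1+3\sigma$. So the sum of $\sigma-\eta_x$ over these $x$ is at most $3\gamma^2$. It follows that $\eta_{x_0}=\sigma+O(\gamma/\sqrt S)$.

(a) Write $r=t-i$, $x=x_0+j$ and $\phi_r(x)=\Phi\bar q^{-i}q^jY(i,j)$. In the stated range,
$$\eta_x=\sigma+o(\sigma\gamma^2),\qquad\eta_r=\gamma+o(\gamma\sigma^2).$$
Thus (3) becomes
$$\frac{1+\eta_x}{1+\sigma}Y(i,j+1)+\frac{1-\eta_x}{1-\sigma}Y(i,j-1)=(2+o(\sigma^2))Y(i,j).$$
Each coefficient on the left is $1+o(\sigma)$, and their sum is $2+o(\sigma^2)$. Let $\Delta_i,\Delta_j$ denote forward differences. One step in $j$ then changes $\Delta_jY$ by $o(\sigma)|\Delta_jY|+o(\sigma^2)|Y|$. If initially $Y=O(1)$ and $\Delta_jY=O(\sigma)$, induction shows that $\Delta_jY$ changes by $o(\sigma)$ over $O(1/\sigma)$ steps. By symmetry the same holds for $i$ and $\gamma$.

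Equation (4) links the two directions:
$$\gamma\,\Delta_jY+\sigma\,\Delta_iY=o(\gamma\sigma)(|Y|+|\Delta_iY|).$$
Define $\theta\in[-1,\frac12]$ by $\rho_t(x_0)=q(1-\theta\sigma)$. Start from $Y(0,0)=1$ and $\Delta_jY(0,0)=-\theta\sigma$, and propagate first in $i$ and then in $j$. This gives (a), with $\Delta_jY=-\theta\sigma+o(\sigma)$ and $\Delta_iY=\theta\gamma+o(\gamma)$. The maximality of $x_0$ gives $\theta+o(1)>(1-\theta\sigma)/2\ge\frac14$.

(b) By induction in (10), $\rho_{r-1}(x)\ge\rho_r(x)$. This gives positivity and the bounds on $\rho_r$. It also shows that $\phi_{r-1}(x)/\phi_r(x)$ is nondecreasing in $x$. By Newton's inequalities this ratio is nondecreasing in $r$ as well. So it is at most
$$\bar q^{-1}Y(1,0)\le\bar q^{-1}e^{2\gamma/3}\le\bar q^{-5/3}.$$
The last claim follows from Lemma 3(a), because $0\le\eta_r-\rho_r(x_0)\le3\sigma/2$ and $1-\eta_r^2\ge\sigma^2r/t$.

(c) We have $\phi_{t-1}(x_0)\le\min(\eta_{t-1}^{x_0},\eta_{x_0}^{t-1})$. For $\gamma\le\frac12$ the first bound is at most $\exp(-cS\gamma^2\log(1/\gamma))$. Otherwise the second is at most $\exp(-cS\sigma^2\log(1/\sigma))$. Since $S\gamma^2$ and $S\sigma^2$ tend to infinity, $\phi_{t-1}(x_0)$ and $\Phi$ are negligible.

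Let $w$ be optimal among designs on $\{\|d\|>x_0\}$, with depth $S$ also allowed if $t$ is odd. By (6) and (b), $|\varepsilon_r|\le2S^2\phi_r(x_0)$. By (b),
$$p_{n-i}\phi_{n-i}(y)\le\bar q^{i/3}p_n\phi_n(y),\qquad\phi_{n-i}(x_0)\le\phi_{n-i}(x_0)^{1/5}\le\bar q^{-i/3}\phi_n(x_0)^{1/5}.$$
Multiplying these proves the error bound for $w$.

It remains to show that no excluded depth minimizes $g$, for then $w$ is optimal without restriction. Recall that $\min g<0$, and let $y\le x_0$. Clearly $g(y)>0$. For even $t$, the alternating sum $\sum(-1)^rp_r\phi_r(y)$ is at least $(1-\bar q^{1/3})p_t\phi_t(y)$. This exceeds the error, so $g(S-y)>0$.

For odd $t$ and $y\ge1$ we have $0\le D_r\le\phi_r(y)$ and $D_t=0$. Summation by parts gives
$$\sum_{r\le t}(-1)^rp_rD_r=\sum_{l<t}(-1)^l\binom{K-1}l\big(\phi_l(y)-\phi_{l+1}(y)\big).$$
By (b) and Newton's inequalities, each term on the right is at most $\bar q^{1/3}$ times the next in absolute value. The last term is positive and at least $p_{t-1}\phi_{t-1}(y)/S$. Hence (9) is positive, and $g(S-y)>\min(0,g(S))\ge\min g$. ∎

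### Proof of Theorem 1

**Case 1: $t$ is fixed.** Let $w$ be optimal among designs on $\{|S-2d|\le t\sqrt S\}$, with depth $S$ also allowed if $t$ is odd. Then $\varepsilon_r\to0$ for $r\ge1$, and $a_{r-2}=O(a_r/S^2)$. We show that all minimizers of $g$ lie in this set and in two adjacent pairs.

An integer minimizer other than $S$ is at distance less than one from a real local minimum of $g$. For even $n$, the function $H_n^2+H_n'^2/n$ increases strictly with $|\zeta|$. So $H_n$ attains its minimum only at its outermost critical points $\pm\zeta_n$, where $0\le\zeta_n<n$.

For even $t$, $S^{t/2}g/a_t\to H_t$ coefficientwise in $\zeta=\sqrt S\eta_d$, and the claim follows.

For odd $t$, we have $g(S)=(1+o(1))a_{t-1}-(1+o(1))a_t$, whereas $g=o(a_t+a_{t-1})$ at the other allowed depths. This forces $\kappa>0$ and then $a_{t-1}\sim a_t$. Hence, coefficientwise,
$$g/a_t\to\eta_d^{t-1}(1+\eta_d),\qquad S^{(t-1)/2}g/a_t\to H_{t-1}(\zeta).$$
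These limits account for all $t-1$ critical points of $g$. One is a local maximum near $\eta_d=-(t-1)/t$, and the others are near those of $H_{t-1}$. So the minimizers are $S$ or neighbours of the minima near $\pm\zeta_{t-1}$.

For $t=3$ these two minima coincide. For $t\ge5$, near $\zeta_{t-1}$ the difference $g(d)-g(S-d)$ has the sign of $H_t(\zeta_{t-1})=\zeta_{t-1}H_{t-1}(\zeta_{t-1})<0$. This rules out the minimum near $-\zeta_{t-1}$.

**Case 2: $t\to\infty$ and $\lim t/S<\frac12$.** Let $U$ and $W$ be the parts of (5) with $r\equiv t$ and $r\not\equiv t\pmod2$. Then
$$g(d)=U(d)+W(d),\qquad g(S-d)=(-1)^t(U(d)-W(d)).$$
Here $\bar q$ is bounded away from $1$, so by Lemma 4(b),(c) limits may be taken termwise. For fixed $i$ we have $p_{t-i-1}/p_{t-i}\sim t/(K-t)$. Lemma 4(a) therefore gives, for $0\le j\le C/\sigma$,
$$U(x_0+j)=U_0q^j(s_0-\sigma j+o(1)),\qquad W(x_0+j)=W_0q^j(s_0+\gamma-\sigma j+o(1)).\tag{11}$$
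Here $s_0$ is bounded, $U_0,W_0>0$, and $W_0/U_0=a_{t-1}/(\bar qa_t)$.

Put $M=U_0+W_0$. Since $q^{1/\sigma}$ is bounded away from $0$, (11) gives $\min g\le-cM$ with a constant $c>0$. Lemma 3(a) and the difference estimates in the proof of Lemma 4(a) give
$$|g(d)|\le\big(O((1+C)e^{-C})+o(1)\big)M\qquad\text{for }\|d\|\ge x_0+C/\sigma .$$
So for a large fixed $C$, all used depths satisfy $x_0<\|d\|\le x_0+C/\sigma$, apart from $S$ when $t$ is odd.

Suppose that two minimizers on the same side of $S/2$ in this range are not adjacent. For a function $q^j(a+bj)$, every sublevel set at a negative level is an interval. By (11), $g\le-cM/2$ between the two minimizers. At such points (3) gives
$$(1+\eta_d)g(d+1)+(1-\eta_d)g(d-1)-2g(d)=-\frac4S\sum_rra_r\phi_r(d)=-\frac{4t}S\big(g(d)+O(M/t)\big)>0 .$$
This is impossible at a point where $g$ is largest strictly between them. Each side therefore contributes at most an adjacent pair, which settles even $t$.

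For odd $t$, the minimum of $g$ is negligible relative to $g(0)$, and $W(0)-U(0)=g(S)\ge\min g$. Since $W(0)/U(0)\sim a_{t-1}/a_t$, we get $W_0\ge U_0$. Suppose that $S-y$ is a minimizer, with $y=x_0+j$ in the above range. Then $g(S-y)\le g(y)$ gives $U(y)\ge0$. By (11), $g(S-y)=W(y)-U(y)>0$, a contradiction. So $S$ is the only possible depth on that side.

**Case 3: $t/S\to\frac12$ and $z_0>-\infty$.** If $z_0=\infty$, take $x_0,q,\Phi$ from Lemma 4, let $\theta$ denote its own limit, and put
$$f_j(s)=e^s(1+\theta(s-j)).$$
If $z_0$ is finite, put instead $x_0=0$, $q=S^{-1/2}$, $\Phi=1$ and $f_j(s)=H_j(z_0+s)$.

In both situations $q\to0$. With $s=2q(t-r)$, for fixed $j$ and bounded $s$,
$$\phi_r(x_0+j)=\Phi q^j(f_j(s)+o(1)).$$

Let $J\ge1$ be the least index with $f_J(0)<0$. It exists because $\theta>0$, or because the zeros of the Hermite polynomials are unbounded. From the explicit form or the Hermite recurrence, $f_j(0)>0$ for $j\le J-2$. Moreover $f_j'$ is a positive multiple of $f_{j-1}$. Hence on $(0,\infty)$ the function $f_j$ is positive for $j<J$ and strictly increasing for $1\le j\le J$.

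To pass to the limit in averages we use the bound
$$|\phi_r(d)|\le C_jq^j(1+s)^{j+1}\phi_r(x_0)\qquad(\|d\|\ge x_0+j).$$
For finite $z_0$ this is Lemma 3(c). In that situation $s$ has uniformly sub-Gaussian tails under $\mathrm E$, and (6) gives $\varepsilon_r=O(q(1+s)^3)$.

For $z_0=\infty$, (3) and $x_0/S=O(q^2)$ give $|\phi_r(x_0+j)|\le C_j\eta_r^j\phi_r(x_0)$. The bound then follows from Lemma 3(a), as $\eta_r=O(q(1+s))$ and $(1-\eta_r^2)^{-1/2}=O(1+s)$ for $r\ge1$. Uniform integrability holds because $\phi_{t-i}(x_0)\le\bar q^{-5i/3}\Phi$, while $\{t-r\ge i\}$ has weight at most $\bar q^{2i}$. The $\varepsilon_r$ contribute negligibly by Lemma 4(c).

Let $\lambda=\lim k/(qS)\in[0,\infty]$. Since $p_{r-1}/p_r=r/(K-r+1)$, the law of $s$ has a limit $\nu$, which is the same in both parity classes of $r$.

- If $\lambda<\infty$, then $\nu$ is an exponential or truncated normal law on $(0,\infty)$, and $\omega/q\to\omega_0\in(0,\infty)$.
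- If $\lambda=\infty$, then $\nu$ is the point mass at $0$, and $\omega/q\to\infty$.

With $\ell_j=\int f_j\,d\nu$ we obtain
$$g(x_0+j)=g(0)\Phi q^j(\ell_j+o(1)),\qquad g(d)=O(g(0)\Phi q^j)\quad\text{for }\|d\|\ge x_0+j.\tag{12}$$
In (8) we have $y/(K-y)=O(q^2)$, so induction gives
$$\tilde L(x_0+j)=\omega\Phi q^j(f_j(0)+o(1)).\tag{13}$$
The induction starts from $\tilde L(0)=\omega$ if $z_0$ is finite. Otherwise it starts from the alternating-sum bound $\tilde L(x_0-1)=O(\omega\Phi/q)$.

Call $x_0+j$ a *left* depth and $S-x_0-j$ a *right* depth, of index $j$.

*Subcase $\lambda<\infty$.* We have $g(S)=\kappa+O(q)$, and $g(S)<0$ if $\kappa>0$. So $\kappa=O(q)$ and $g(0)\to1$. Taking limits in (7) gives
$$\ell_{J+1}+\lambda\ell_J=\omega_0f_J(0)<0 .$$
Thus $\min g\le-c\Phi q^{J+1}$. Since $\ell_j>0$ for $j<J$, only the left indices $J$ and $J+1$ can occur.

For finite $z_0$,
$$\varepsilon_r=(w_1+(-1)^rw_{S-1})\eta_r+O(q^2(1+s)^4).$$
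By (3) and (13), $\mathrm E[(-1)^r\eta_r\phi_r(j)]=O(q^{j+2})$. Put $\psi(s)=\lim\kappa/q+(z_0+s)\lim w_{S-1}$, omitting the second term if $z_0=\infty$. Then (5) and (13) give
$$g(S-x_0-j)=\Phi q^{j+1}(m_j+o(1)),\qquad m_j=(-1)^t\omega_0f_j(0)+\int\psi f_j\,d\nu.\tag{14}$$
Together with (12), this excludes right indices above $J$.

If $z_0<0$, then $J=1$ and we are done. Otherwise $\psi\ge0$. For even $t$ we have $m_j>0$ for $j\le J-2$, which leaves the right indices $J-1$ and $J$.

For odd $t$,
$$q\Big(\int\psi\,d\nu-\omega_0+o(1)\Big)=g(S)\ge\min g=o(q).$$
So $\int\psi\,d\nu\ge\omega_0$, with equality if $S$ is used. Consequently
$$m_j\ge\int\psi\,(f_j-f_j(0))\,d\nu>0$$
for $1\le j<J$, and also for $j=J$ if $S$ is used. At most one depth above $S/2$ remains.

*Subcase $\lambda=\infty$.* Now $\ell_j=f_j(0)$. By (12), only the left indices $J-1$ and $J$ can occur, and no right index above $J$. For even $t$, (5) and (13) give
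$$g(S-x_0-j)=(\omega+\kappa)\Phi q^j(f_j(0)+o(1)).$$
This leaves only the right indices $J-1$ and $J$.

For odd $t$, we have $g(S)=\kappa-\omega+O(q)$ and $\min g=O(q)g(0)$. Hence $\kappa/q\to\infty$ and $g(S)=\min g=o(g(0))$. Taking limits in each parity class gives $g(S-x_0-J)=o(g(0)\Phi q^J)$, which excludes the right index $J$.

Now let $y=x_0+j$ with $1\le j<J$. By (4), with the two variables exchanged,
$$D_r=\sum_{l=r}^{t-1}\frac y{S-l}\big(\phi_l(y-1)+\phi_l(y)\big).$$
Under the weights $(t-r)p_r$ the law of $s$ also tends to the point mass at $0$, with the same uniform integrability. Therefore
$$\mathrm ED_r=\frac{2y}S\Phi q^{j-1}(f_{j-1}(0)+o(1))\,\mathrm E(t-r)>0,\qquad\mathrm E|\varepsilon_rD_r|=O(q)\,\mathrm ED_r .$$
By (8) and (13),
$$\mathrm E[(-1)^rD_r]=\frac yK\big(\tilde L(y-1)-\tilde L(y)\big)>0 .$$
Since $\kappa/q\to\infty$, (9) is positive. Thus $g(S-y)>\phi_t(y)g(S)\ge g(S)$, and $S$ is the only depth above $S/2$.

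**Case 4: $z_0=-\infty$.** We show that $\mathcal D\subseteq\{1,2,S-1,S\}$. This also proves the last assertion of the theorem.

Put $b=\min(k,2t-S)/S$. At distance $m$ from $\min(K/2,t)$, a further step outward multiplies $p_r$ by at most $1-m/S$. Hence $\sqrt S(\eta_r+b)$ has uniformly sub-Gaussian tails in each parity class. If $b\sqrt S$ is bounded, it is asymptotically standard normal.

Suppose first that $\lim b>0$. By (6), all but a negligible fraction of $\sum a_r$ comes from $r$ with $\eta_r\le-b/2$. For these $r$ and $\|d\|\ge2$, Lemma 3(b) gives $\phi_r(d)-\phi_r(1)\ge S^{-2}$. So $g(d)>g(1)$.

Suppose next that $b\to0$ and $\lim b\sqrt S>0$. Then $g(1)\sim-b\,g(0)$, whereas $g(d)=O(b^2g(0))$ for $\|d\|\ge2$. Again $g(d)>g(1)$.

There remains $k=o(\sqrt S)$. Here $\omega=O(S^{-1/2}e^{-cz^2})$, so (8) gives $\tilde L(j)=o(S^{-(j+1)/2})$ for $j\le2$. As in Case 3, $\kappa=O(S^{-1/2})$. Lemma 3(b) gives $v_r\le|\eta_r|+3/S$, and hence $\mathrm E|\varepsilon_r\eta_r|\le(1+o(1))/S$. By (7), $L(1)=(K\omega-k)/S$. Inserting this into (5) gives
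$$g(1)\le\frac{K\omega-k+1+o(1)}S.\tag{15}$$
Likewise
$$g(2)=L(2)+O(S^{-3/2}),\qquad g(S-2)=\kappa g(2)+O(S^{-3/2}),$$
and $g(d)=O(S^{-3/2})$ for $\|d\|\ge3$. It therefore suffices to prove that $S^{3/2}\min g\to-\infty$.

If $K\omega\le k-\frac32$, this follows from (15). Otherwise $K\omega\ge\frac12$. Under (i) this holds because $k\ge2$. Under (ii) it holds because Stirling's formula gives $K\omega\ge S^{3/8-o(1)}$. Now $L(1)\ge-3/(2S)$ and $k+1\le6K\omega$, so (7) yields
$$(S-1)L(2)=K\omega\eta_t-(k+1)L(1)\le K\omega(\eta_t+9/S).$$
Hence $S^{3/2}L(2)\le z/3\to-\infty$. ∎

### Proof of Theorem 2

Write $e_d(x)=(1-x)^d(1+x)^{S-d}$.

(b) The design has $u_r=(S-2r)/(S+2)$ for $0<r<S$, and $u_S=-1$. Thus
$$2G(d)=\sum_{r=0}^S\binom{S+2}{r+1}\phi_r(d)-(S+2)-(-1)^d .$$
We have $\binom{S+2}{r+1}=(S+1)\binom Sr\big(\frac1{r+1}+\frac1{S-r+1}\big)$. By (1) and (2), the sum therefore equals
$$(1+(-1)^d)(S+1)\int_0^1e_d(x)\,dx .$$
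For odd $d$ this gives $2G(d)=-(S+1)$. For even $d$, the bound $e_d(x)\ge(1-x)^S$ gives $2G(d)\ge-(S+1)$. Lemma 2(a) applies.

(c) For $\bar\xi_1$ we have $1-u_r=2r/S$. Let $X$ have the beta distribution with parameters $S+1$ and $k$. Its moment of order $-r$ is
$$p_r\Big/\binom Sr=r\int_0^\infty x^{r-1}\Pr(X<1/x)\,dx .$$
Put $\Omega(x)=x^{-S}\Pr(X<x)$. Use (1), and substitute $1/x$ for $x$ on $(1,\infty)$. This gives
$$\frac2S\big(G(d)-G(1)\big)=\int_0^1\Big[e_d-e_1+\Omega\,\big(e_1+(-1)^de_d\big)\Big]\frac{dx}x\ \ge\ \int_0^1(e_1-e_d)(\Omega-1)\frac{dx}x .$$

The function $\Omega$ increases with $k$, and for $k=2$ we have $\Omega-1=(1-x)((S+1)x-1)$. The polynomial
$$Q(x)=\frac{e_1-e_d}{x(1-x)}=(1+x)^{S-d}\,\frac{(1+x)^{d-1}-(1-x)^{d-1}}x$$
has nonnegative coefficients, so it is nondecreasing on $[0,1]$. The last integral is therefore at least
$$Q\Big(\frac1{S+1}\Big)\int_0^1(1-x)^2\big((S+1)x-1\big)\,dx=Q\Big(\frac1{S+1}\Big)\frac{S-3}{12}\ge0 .$$
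Lemma 2(a) applies again. ∎

### Proof of Theorem 3

We begin with two relations that hold for the optimal design whenever $S=K$. Put $R=\sum_{r=1}^tp_ru_r^2/(1-u_r)$, and expand $1/(1-u)=1+u+u^2/(1-u)$. From $G(0)\le p$ and (2) we get
$$R\le-\sum_{r=1}^tp_ru_r=1-(p+1)\sum_dw_dL(d)=1+\sum_{r>t}p_ru_r,\tag{16}$$
$$G(d)=(p+1)L(d)-2+\frac{2^Kw_d}{p_d}-\sum_{r>t}p_ru_r\phi_r(d)+\sum_{r=1}^t\frac{p_ru_r^2\phi_r(d)}{1-u_r}.\tag{17}$$

Now assume the hypothesis of the theorem, and write $\lesssim$ for an inequality up to a factor $K^{o(1)}$. We have $p\sim2^K$, $\omega=K^{-\alpha-1/2+o(1)}$ and $2^{-K}\sum_{r>t}p_r\lesssim K^{-\alpha}$. Also $\phi_t(j)\sim\eta_t^j$ for fixed $j$.

Put $n(d)=\min(d,K+1-d)$. For $d\ge1$ with $\|d\|$ bounded, (7) and (8) give
$$|L(d)|\sim\omega|\eta_t|^{n(d)-1}=K^{-\alpha-n(d)/2+o(1)}.$$
They also show that $\mathcal D_j$ is the set of depths with $n(d)\le2j$ and $L(d)<0$.

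Put $N=\sum_dw_d^2/p_d=2^{-K}\sum_{r=0}^Kp_ru_r^2$. The indices with $|\eta_r|>K^{-1/2}\log K$ have negligible binomial weight. For the other indices, Lemma 3(c) and $w_d\le\sqrt{Np_d}$ give $|u_r|\lesssim\sqrt N+K^{-\alpha-1}$. So the terms with $r>t$ contribute $o(N+K^{-\alpha-1})$ to $N$.

The terms with $1\le r\le t$ contribute at most $2^{1-K}R$. We have $L(1)>0$ and $w_K\le\sqrt N$. By the formula above and Lemma 3(c), $|L(d)|\lesssim K^{-\alpha-1}$ for $1<d<K$. Thus (16) yields
$$N\lesssim K^{-\alpha-1/2}\sqrt N+K^{-\alpha-1},\qquad\text{and so}\qquad N\lesssim K^{-\alpha-1}.$$

In particular $w_K\to0$, and $1/(1-u_r)\le2K$ for $1\le r\le t$. For bounded $\|d\|$, the last two sums in (17), divided by $2^K$, are now $\lesssim K^{-(3\alpha+1+\|d\|)/2}$ and $\lesssim K^{-\alpha-1-\|d\|/2}$ in absolute value. Hence
$$2^{-K}G(d)=(1+o(1))L(d)+w_d/p_d.\tag{18}$$
For each fixed $j$ we also have $2^{-K}|G(d)|\lesssim K^{-j/2}$ when $\|d\|\ge j$.

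Take $j=\lfloor\alpha\rfloor+1$. Then $1/p_{2j}=o(|L(2j)|)$, so $2^{-K}\min G\le-(1-o(1))|L(2j)|$. The last two estimates now give $\mathcal D\subseteq\mathcal D_j$.

Take $i=\lceil\alpha\rceil$. A used depth has $G(d)<0$, and so $w_d\le2p_d|L(d)|$ by (18). On $\mathcal D_i\setminus\{2i\}$ this is $\lesssim K^{i-1-\alpha}$, which tends to $0$. Therefore some used depth $e$ satisfies $e=2i$ or $n(e)>2i$.

Every $d$ with $L(d)<0$ and $n(d)<n(e)$ is used, since otherwise (18) would give $G(d)<G(e)$. This covers $\mathcal D_i$, except possibly $K+1-2i$ when $t$ is even and $e=2i$. That depth is used by Lemma 2(c). ∎

### Proof of Theorem 4

By (2) and (17), for $d\ge1$,
$$V(d)-p=1+\sum_{r>t}p_r\big[\phi_r(d)-(1-\phi_r(d))u_r\big]-\frac{2^Kw_d}{p_d}+R_d,\qquad0\le R_d\le2R.\tag{19}$$
Put $Z=1+\sum_{r>t}p_r$. Hoeffding's inequality gives $Z\le2^Ke^{-K\delta^2/2}$, and (16) gives $R\le Z$. Since $V=p$ on $\mathcal D$, (19) implies
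$$w_d\le5p_de^{-K\delta^2/2}\qquad\text{for all }d .$$

Let $\Lambda=\log(2/\delta)$, let $d$ be as in the theorem, and put $x=4d\le K\delta^2/(16\Lambda)$. Then $K\delta^2\ge128\Lambda$ and
$$x\log\frac{eK}{x\delta}\le\frac{K\delta^2}{16\Lambda}\log\frac{16e\Lambda}{\delta^3}\le\frac5{16}K\delta^2 .$$
So the depths $d'$ with $\|d'\|<x$ have total weight at most $10(eK/x)^xe^{-K\delta^2/2}\le\delta^x$.

For $r>t$ we have $|\eta_r|\ge\delta$. Apply Lemma 3(d) to $K-r$; its conclusion is trivial when $r=K$. As $d$ is even, we get $\phi_r(d)\ge|\eta_r|^{2d}$ and
$$|u_r|\le\delta^x+2|\eta_r|^x\le3\phi_r(d)^2 .$$
Since $3\phi(1-\phi)\le1$, every bracket in (19) is nonnegative. If $w_d$ were zero, (19) would give $V(d)\ge p+1$, contradicting optimality. ∎

### Proof of Corollary 1

Suppose there were counterexamples with $K\to\infty$. Pass to a subsequence on which $\max(2t-K,0)^2/(2K\log K)\to\alpha\in[0,\infty]$.

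In the first range $\alpha<2$. Theorem 1(ii) applies if $\alpha=0$, and Theorem 3 applies otherwise. Both give $|\mathcal D|\le4$.

In the second range $\alpha>2$. Theorem 3 applies if $\alpha<\infty$, and Theorem 4 applies otherwise. Both give $|\mathcal D|\ge6$. ∎
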